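# Model Provenance Coverage from the Law of Large Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

The Model Provenance Set (MPS) of Qiu, Zeng, Hou and Wei (2026) selects possible ancestors of a language model through a sequence of permutation tests. Its main theorem states that the selected set contains the true provenance set with asymptotic probability at least $1-\alpha$. However, the existing proof passes through the limiting null distribution of the test, and it relies on a ranking property that can fail. In this work, we give a short proof that uses only the law of large numbers and Markov's inequality. The key idea is that coverage depends only on the signs of the limits of the test statistics. The proof needs weaker assumptions and gives a stronger conclusion: with probability tending to one, uniformly in the number of permutations, MPS selects every candidate whose expected distance to the target is not maximal.

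## 1 Introduction

Many released language models are adapted from earlier ones, and an auditor may need to recover this ancestry from model outputs alone (Nikolić et al., 2025). Qiu et al. (2026) proposed MPS for this task. The procedure tests whether all candidates in a pool are equally far from a target model. After each rejection it moves one candidate to the output and tests again. Their main result, the coverage guarantee (their Theorem 3.2), says that the output contains all true provenances with asymptotic probability at least $1-\alpha$.

In the literature, the only proof of this guarantee that we know of is the original one. It invokes a theorem on the asymptotic validity of the permutation $p$-value. That theorem is argued through the Lyapunov and multivariate central limit theorems, Slutsky's theorem, asymptotic exchangeability, and a limit theorem for permutation distributions (Romano, 1990). The coverage proof then asserts that the closest candidate eventually has the smallest studentized statistic. Both this assertion and the exchangeability step can fail under the stated assumptions (Section 4).

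In this paper, we show that none of these steps is needed. A candidate is missed only if the procedure stops too early, so coverage concerns the power of the test, and its level plays no role. In a pool with unequal expected distances, the smallest observed statistic has a *negative* limit and every permuted statistic has limit *zero*. The test therefore rejects. The statistics of the farthest candidates have *positive* limits, so none of them is the one removed. This repeats until only the farthest candidates remain. The elimination argument follows Hansen et al. (2011), as explained in Appendix B.

Our contributions are the following:

1. We give a self-contained proof of the coverage guarantee for the unmodified algorithm, with no distributional approximation. The whole proof is Appendix C.1.
2. We strengthen the guarantee. The limiting coverage is one, and it extends to all candidates except the farthest. Second moments suffice, no variance needs to be positive, and the number of permutations need not grow.
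3. We deduce which set MPS recovers, and show that the exact-recovery claim accompanying the original guarantee needs additional hypotheses.

## 2 Problem Formulation

We use the setting of Qiu et al. (2026). Earlier work is reviewed in Appendix A.

**Distance scores.** Let $\mathcal M=\{1,\dots,M\}$ index the candidate models. The score $L_{i,t}$ measures the distance between candidate $i$ and the target on prompt $t=1,\dots,N$, and has finite mean $\mu_i$. We assume:

- **(A)** The vectors $L_{\cdot,t}=(L_{1,t},\dots,L_{M,t})$ are independent and identically distributed over $t$.
- **(B)** $\mathbb E(L_{i,t}-L_{j,t})^2<\infty$ for all $i,j$.

Condition (A) expresses that the prompts are drawn independently from one query distribution. Scores on the same prompt may be arbitrarily dependent. Condition (B) is automatic for bounded scores. The original theorem assumes (A), a moment of order $2+\delta$ in place of (B), and a positive-variance condition that we omit.

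**Closest and farthest candidates.** Qiu et al. (2026, Appendix C.2) formalize the true provenance set as the set of candidates of least expected distance. We also need the opposite extreme.

**Definition 2.1 (True provenance set and farthest set).** The *farthest set* is
$$\mathcal W=\{i\in\mathcal M:\mu_i=\max_j\mu_j\}.$$
If the $\mu_i$ are not all equal, the *true provenance set* is
$$\mathcal M^*=\{i\in\mathcal M:\mu_i=\min_j\mu_j\}.$$
If they are all equal, $\mathcal M^*=\emptyset$. In both cases $\mathcal M^*\subseteq\mathcal M\setminus\mathcal W$.

*Remark 2.2.* The convention for equal means follows Section 5.3 of Qiu et al., where this case represents the absence of provenance. It cannot be dropped. The formula for the minimizers would give $\mathcal M^*=\mathcal M$, which MPS never covers because it always leaves at least one candidate unselected.

**Objective.** Fix $\alpha\in(0,1)$, and let $\hat{\mathcal M}$ be the output of MPS with $N$ prompts and $R$ permutations per test. The statement to be proved is
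$$\lim_{N,R\to\infty}\Pr(\mathcal M^*\subseteq\hat{\mathcal M})\ge1-\alpha.\tag{1}$$

## 3 Methodology

We first recall the procedure of Qiu et al. and then state our results.

### 3.1 The test statistic

For a sequence $Y=(Y_t)$ and $N\ge2$, put
$$\tau_N(Y)=\frac{\bar Y}{s},\qquad \bar Y=\frac1N\sum_{t=1}^NY_t,\qquad s^2=\frac1{N-1}\sum_{t=1}^N(Y_t-\bar Y)^2 .$$
The original description leaves division by zero unspecified. We set $0/0=0$, and $x/0=\pm\infty$ according to the sign of $x\neq0$.

For a pool $S\subseteq\mathcal M$ with $|S|\ge2$, and for $i\in S$, define
$$Z_{i,t}=L_{i,t}-\frac1{|S|}\sum_{j\in S}L_{j,t},\qquad t_i=\tau_N\big((Z_{i,t})_t\big),\qquad T=\min_{i\in S}t_i .$$
The dependence of these quantities on $S$ is suppressed. Multiplying $\tau_N$ by the customary factor $\sqrt N$ would change none of the decisions below.

### 3.2 The permutation test

Let $\pi_{r,t}$, for $r,t\ge1$, be independent uniform permutations of $S$, independent of the data. Round $r$ shuffles the scores of prompt $t$ by $\pi_{r,t}$. Shuffling preserves their average, so the recomputed statistic and the $p$-value are
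$$T^{(r)}=\min_{i\in S}\tau_N\big((Z_{\pi_{r,t}(i),t})_t\big),\qquad p_S=\frac1R\sum_{r=1}^R\mathbf 1\{T^{(r)}\le T\}.$$
We regard the permutations as drawn in advance, separately for every pool. The algorithm visits each pool at most once, so this does not change the law of its output. It makes $p_S$ defined whether or not $S$ is visited.

### 3.3 The sequential algorithm and its guarantees

> **Algorithm 1: MPS (Qiu et al., 2026)**
>
> 1. Start with $S=\mathcal M$.
> 2. While $|S|>1$ and $p_S\le\alpha$, remove from $S$ one index that minimizes $t_i$, breaking ties arbitrarily.
> 3. Return the set $\hat{\mathcal M}$ of removed indices.

**Theorem 3.1 (Coverage).** *Under (A) and (B), for every $\alpha\in(0,1)$, Algorithm 1 satisfies*
$$\lim_{N\to\infty}\ \inf_{R\ge1}\ \Pr\big(\mathcal M\setminus\mathcal W\subseteq\hat{\mathcal M}\big)=1 .$$
*In particular, the limit in (1) exists and equals one.*

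**Corollary 3.2 (Recovered set).** *Assume (A) and (B).*

1. *If $|\mathcal W|=1$, then $\Pr(\hat{\mathcal M}=\mathcal M\setminus\mathcal W)\to1$ as $N\to\infty$, uniformly in $R$.*
2. *If the vector $(L_{i,1})_{i\in\mathcal W}$ is exchangeable, then $\liminf_{N,R\to\infty}\Pr(\hat{\mathcal M}=\mathcal M\setminus\mathcal W)\ge1-\alpha$.*

*Remark 3.3 (Deep lineages and empty lineages).* Theorem 3.1 also covers ancestors at different distances, such as a parent and a grandparent. It is enough that some candidate be farther from the target than all of them. If instead all candidates have exchangeable scores, then $\mathcal W=\mathcal M$, and Corollary 3.2 says that the output is empty with asymptotic probability at least $1-\alpha$.

Theorem 3.1 is proved in Appendix C.1. The corollary, which is not needed for (1), is proved in Appendix C.2.

## 4 Examples

We use two small examples to show why our proof avoids the original route. Both have scores in $[0,1]$ and satisfy all the original assumptions. Below, $\xi,\xi_1,\xi_2,\xi_3$ are independent uniform signs, drawn afresh for each prompt.

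**The closest candidate need not be removed first.** Let
$$L_{\cdot,t}=(0.3+0.1\xi,\ \ 0.4+0.01\xi,\ \ 0.8-0.11\xi).$$
Then $\mathcal M^*=\{1\}$ and $\mathcal W=\{3\}$. The three scores always average to $0.5$, so in the full pool
$$(t_1,t_2,t_3)\to(-2,\,-10,\,30/11)\quad\text{almost surely.}$$
Thus $t_2<t_1$ eventually, although $\mu_1<\mu_2$. This contradicts the ranking step in Qiu et al. (2026, Appendix C.2). Studentization preserves the signs of the centered means, but it can change their order.

**A gap does not imply exact recovery.** In the same example, $\mathcal M^*$ is separated from the other candidates by a positive gap. Yet Corollary 3.2 gives $\Pr(\hat{\mathcal M}=\{1,2\})\to1$. The separate efficiency claim of Qiu et al. (their Theorem 3.3), which asserts that a gap forces $\Pr(\hat{\mathcal M}=\mathcal M^*)\to1$, is therefore false as stated.

**Equal means do not imply asymptotic exchangeability.** Let
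$$L_{\cdot,t}=\big(\tfrac12+\tfrac14\xi_1,\ \ \tfrac12+\tfrac14\xi_2,\ \ \tfrac12+\tfrac12\xi_3\big).$$
All means are equal, and
$$12\,Z_{\cdot,t}=(2\xi_1-\xi_2-2\xi_3,\ \ -\xi_1+2\xi_2-2\xi_3,\ \ -\xi_1-\xi_2+4\xi_3).$$
The first coordinate has correlation $0$ with the second and $-1/\sqrt2$ with the third. The correlation matrix is thus not permutation invariant, as the original proof of $p$-value validity requires. This is a gap in that proof and not a counterexample to its statement. We neither prove nor use that statement.

## 5 Conclusion

In this work, we derived the MPS coverage guarantee from the law of large numbers and Markov's inequality. The argument also describes what the procedure does on a fixed pool with many prompts: it selects every candidate that is closer to the target than the farthest one. In this limit, the level $\alpha$ affects only what happens among candidates tied for farthest.

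## Impact Statement

With enough prompts, MPS selects an unrelated model whenever some other candidate is farther from the target. Auditors should therefore not treat membership in $\hat{\mathcal M}$ alone as proof of derivation.

## Appendix A: Related Work

**Provenance testing.** Nikolić et al. (2025) test provenance by comparing next-token agreement with that of control models. The set-valued formulation, Algorithm 1 and statement (1) are due to Qiu et al. (2026).

**Consistency of permutation tests.** It is a known method to prove consistency by showing that the permuted statistic tends to zero while the observed one does not. Rindt et al. (2020) use it for kernel independence tests. Reductions from many random permutations to a single one appear in Dobriban (2022) and in Kim and Schrab (2023). Step 2 of our proof is an instance of this method. It is especially short for MPS because shuffling within each prompt leaves the prompts independent and identically distributed, so one law of large numbers serves both the observed and the shuffled data.

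**Validity of permutation tests.** The rank argument in Appendix C.2 is standard; see Hemerik and Goeman (2018). Without exchangeability, the natural way to repair the original validity argument is to compare the extreme of a general standardized Gaussian vector with that of the regular-simplex vector. That comparison was a conjecture of Balitskiy, Karasev and Tsigler, and was only recently proved by Mulgund (2026). Our proof shows that coverage does not depend on it.

## Appendix B: Connection to the Model Confidence Set

The closest earlier argument is Theorem 1 of Hansen et al. (2011). If $-L_{i,t}$ is regarded as a loss, the pool that survives Algorithm 1 is a model confidence set computed with a permutation test, and $\mathcal W$ is the set of superior models. Their theorem has two parts. Superior models survive with asymptotic probability at least $1-\alpha$, and inferior models are eliminated with probability tending to one.

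Statement (1) resembles the first part, which depends on the level of the test. Since MPS returns the *eliminated* models, however, it corresponds to the second. Step 3 below is the argument of Hansen et al. for that part. Their theorem takes consistency of the test and of the elimination rule as hypotheses, and they treat their bootstrap tests through Gaussian limits. Steps 1 and 2 establish these two properties for MPS directly. No result from their paper is assumed.

## Appendix C: Proofs

### C.1 Proof of Theorem 3.1

If the $Y_t$ are i.i.d. and square integrable, the law of large numbers applied to $Y_t$ and $Y_t^2$ gives
$$\tau_N(Y)\longrightarrow\frac{\mathbb EY_1}{\sqrt{\operatorname{Var}Y_1}}\in[-\infty,\infty]\qquad\text{almost surely.}\tag{2}$$
If the variance is zero, the sequence is almost surely constant and the two sides are equal for every $N$. In every case the limit is negative, zero or positive according as $\mathbb EY_1$ is.

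There is nothing to prove when $\mathcal W=\mathcal M$. Otherwise, fix a pool $S$ with $\mathcal W\subsetneq S\subseteq\mathcal M$.

**Step 1: no farthest candidate minimizes $t_i$.** Each $Z_{i,t}$ is an average of differences $L_{i,t}-L_{j,t}$, so it is square integrable by (B). Its mean is $\mu_i-|S|^{-1}\sum_{j\in S}\mu_j$. Since the means in $S$ are not all equal, this is negative for some $i\in S$ and positive for every $i\in\mathcal W$. By (2), almost surely,
$$\lim_{N\to\infty}T<0<\lim_{N\to\infty}t_i\qquad\text{for all }i\in\mathcal W.\tag{3}$$
Hence, with probability tending to one, no minimizer of $t_i$ lies in $\mathcal W$.

**Step 2: the test rejects.** For each $i\in S$, the shuffled variables $Z_{\pi_{1,t}(i),t}$ are again i.i.d. over $t$ and square integrable. Since $\pi_{1,t}(i)$ is uniform on $S$ and independent of the data, their mean is $|S|^{-1}\sum_{j\in S}\mathbb EZ_{j,t}=0$. So (2) gives $T^{(1)}\to0$ almost surely, while $T$ has a negative limit by (3). The $R$ indicators in $p_S$ have the same expectation, so Markov's inequality yields
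$$\Pr(p_S>\alpha)\le\frac{\mathbb E\,p_S}{\alpha}=\frac{\Pr(T^{(1)}\le T)}{\alpha}\longrightarrow0 .$$
This bound does not depend on $R$.

**Step 3: the algorithm reaches $\mathcal W$.** There are finitely many pools. By a union bound, the following event $E$ has probability tending to one, uniformly in $R$: for every $S$ with $\mathcal W\subsetneq S\subseteq\mathcal M$, we have $p_S\le\alpha$ and no minimizer of $t_i$ lies in $\mathcal W$.

On $E$, whenever the current pool strictly contains $\mathcal W$, the algorithm continues and removes a candidate outside $\mathcal W$. Starting from $\mathcal M$, it therefore reaches the pool $\mathcal W$. Thus, on $E$,
$$\mathcal M^*\subseteq\mathcal M\setminus\mathcal W\subseteq\hat{\mathcal M}.\qquad\blacksquare$$

### C.2 Proof of Corollary 3.2

On $E$ the algorithm reaches $\mathcal W$; when $\mathcal W=\mathcal M$, we take $E$ to be the sure event. If $|\mathcal W|=1$, the algorithm stops there, which proves both parts in that case. If $|\mathcal W|\ge2$, it stops there unless $p_{\mathcal W}\le\alpha$. For part 2 it therefore suffices to show
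$$\Pr(p_{\mathcal W}\le\alpha)\le\frac{k}{R+1},\qquad k=\lfloor\alpha R\rfloor+1,\tag{4}$$
since the right side tends to $\alpha$.

Work in the pool $\mathcal W$ and write $T^{(0)}=T$. By exchangeability, first shuffling each prompt $t$ by a further independent uniform permutation $\rho_t$ does not change the law of the data. After this shuffle, $T^{(0)},\dots,T^{(R)}$ are computed from the original data through the permutations $\rho_t,\rho_t\pi_{1,t},\dots,\rho_t\pi_{R,t}$. These are independent, uniform, and independent of the data. Hence $(T^{(0)},\dots,T^{(R)})$ is exchangeable.

Call $j\in\{0,\dots,R\}$ *low* if at most $k$ indices $r\in\{0,\dots,R\}$ satisfy $T^{(r)}\le T^{(j)}$. At most $k$ indices are low, as one sees by applying the definition to a low index with the largest statistic. By exchangeability, index $0$ is low with probability at most $k/(R+1)$. Finally, index $0$ is low exactly when $p_{\mathcal W}\le\alpha$. This proves (4). $\blacksquare$
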